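# Frustrated Cycles and Bounded Inference in Associative Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative hierarchical networks express higher order potentials through layers of auxiliary variables, each of which either passes its label to its children or takes a 'free' label. Message passing performs poorly on these networks, and this has been attributed to their frustrated cycles. We ask how large an error such cycles can cause, and how much of it is removed by enforcing consistency on triplets of variables.

For networks with $N$ variables, we show that the relaxation behind TRW-S can underestimate the minimum energy by a factor of $N^{1/40}$, even on a two-row image with connected segments. Triplet consistency reduces the worst-case factor to $\Theta(\log N/\log\log N)$, and no fixed level of the Sherali–Adams hierarchy improves this order. For strict potentials over connected, arbitrarily overlapping segments of a planar image, triplets reduce the factor to a constant. Both upper bounds come with polynomial time inference algorithms, and neither depends on the number of labels, the clique size or the depth.

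## 1 INTRODUCTION

Higher order Markov networks are widely used to encourage whole regions of an image to share a label. The associative hierarchical networks (AHNs) of Ladický et al. (2009) do this at many scales at once, and contain the strict and Robust $P^n$ models (Kohli et al., 2007, 2008).

Russell et al. (2010) proposed graph cut methods for AHNs and found that they clearly outperform message passing. They explained this by the frustrated cycles of the hierarchy, and set aside the known methods for removing such cycles as too slow. This leaves a quantitative question. *How much do the frustrated cycles of an AHN cost, and what would be gained by removing them?*

We measure the cost by the integrality gap: the worst ratio of the minimum energy to the value of a relaxation that enforces consistency on sets of $t$ variables. Our results are as follows.

| | Pairs ($t=2$) | Every fixed $t\ge3$ |
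|---|---|---|
| General AHNs | at least $N^{1/40}$ (Theorem 1) | $\Theta(\log N/\log\log N)$ (Theorems 2 and 4) |
| Strict, connected segments of a planar image | at least $N^{1/40}$ (Theorem 1) | $O(1)$ (Theorem 3) |

Thus triplets give at least an exponential improvement, and in general networks further fixed levels give only a constant factor more.

The upper bounds also yield approximation algorithms. Russell et al. state a bound of 4 for all AHNs, but we show below that it needs an additional hypothesis. The other published guarantees that we know grow linearly with the clique size or the number of labels, even for the strict $P^n$ model.

**Outline of the paper** Section 2 fixes notation and section 3 defines the networks. Section 4 reviews existing bounds and proves the polynomial gap for pairwise consistency. Section 5 gives the two rounding algorithms, section 6 proves the matching lower bound, and section 7 concludes.

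## 2 NOTATION

A network has a set $\mathcal V$ of $N\ge2$ variables, counting both *base* and *auxiliary* variables. They take values in $\mathcal L\cup\{L_F\}$, where $\mathcal L$ is a set of $k$ ordinary labels and $L_F$ is the free label. We write $\Delta(\cdot)$ for the indicator of a statement and $z_+=\max(z,0)$. The minimum energy, assumed finite, is $\mathrm{OPT}$.

A solution of the *level $t$ relaxation* assigns a probability distribution to the labellings of each set of at most $t$ variables, such that these distributions agree on intersections. We write $P(\cdot)$ for the resulting probability of an event involving at most $t$ variables, and reserve $\Pr$ for our own random choices. The cost of a solution is the sum of the expected values of the potentials, and $\mathrm{LP}_t$ is the least cost.

This is the Sherali–Adams hierarchy. Level 2 is the local polytope relaxation, so the lower bound computed by TRW-S (Kolmogorov, 2006) is at most $\mathrm{LP}_2$. Level 3 contains all the triplet constraints used against frustrated cycles by Sontag et al. (2008), and is a linear program of size $O(N^3k^3)$. Running times count real arithmetic at unit cost.

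## 3 ASSOCIATIVE HIERARCHICAL NETWORKS

**General formulation** We consider the energies

$$E(\mathbf x)=\sum_{v\in\mathcal V}\psi_v(x_v)+\sum_{(c,i)\in\mathcal A}\lambda_{ci}\,\Delta\big(x_c\notin\{L_F,x_i\}\big), \tag{1}$$

where $\mathcal A$ is any set of directed arcs and all costs lie in $[0,\infty]$. Base variables have $\psi_v(L_F)=\infty$. An arc whose indicator equals 1 is *violated*. Minimising over the auxiliary variables gives the higher order energy of the base layer, so a bound for (1) is also a bound for that energy.

**Existing models** An arc is precisely an inter-layer potential of Russell et al. Their potential within a layer (their equation (24)) is a pair of opposite arcs of weight $\lambda/2$, as is a Potts potential on the base layer. We do not consider other metrics on the base layer.

A Robust $P^n$ potential is an auxiliary variable with an arc to each member of its clique. The potential is *strict* if these arcs have infinite weight. A *unit clique* is a strict potential with $\psi_c(L_F)=1$ and $\psi_c=0$ on $\mathcal L$. It costs 1 exactly when its members disagree.

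**Connected networks** We call an AHN *connected* if it comes with a planar graph $G$ on its base variables, or *pixels*, and with a *segment* $R_v$ for each variable $v$. Each segment is a non-empty set of pixels connected in $G$, with $R_p=\{p\}$ for a pixel $p$. We require that:

1. every pixel of $R_v$ can be reached from $v$ along arcs of infinite weight;
2. $R_c\cup R_i$ is connected in $G$ for every arc $(c,i)$.

This covers a Potts model on the pixel grid together with strict potentials on any number of overlapping segmentations. It also allows any number of higher layers, and pairwise potentials of any weight between adjacent segments.

## 4 INFERENCE

**Move making algorithms** The bound of 4 of Russell et al. is obtained by reparameterising the arcs as a metric and applying the analysis of Boykov et al. (2001). That analysis needs non-negative unary costs, whereas the reparameterisation subtracts half the weight of a clique's arcs from $\psi_c(L_F)$. The argument therefore applies only when the resulting costs are non-negative.

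The restriction is necessary. Take base variables $1,\dots,n$ and labels $0,\dots,n$. Variable $i$ costs 1 with label 0, costs 0 with label $i$, and has no other label available. Add one clique over all variables, with arcs of weight 2, $\psi_c(L_F)=2$ and $\psi_c=0$ on $\mathcal L$. For $n\geq 2$ the minimum energy is 2, while the all-zero labelling costs $n$. An expansion, swap or range move from this labelling changes at most one base variable, saving 1 and paying at least 2. All these algorithms can thus stop at ratio $n/2$.

**Bounds for higher order energies** For the strict $P^n$ model, Gould et al. (2009), Chekuri and Ene (2011) and Dokania and Kumar (2015) give factors linear in the clique size or in $k$. Ene and Vondrák (2014) give $O(k\log N)$ for a submodular generalisation.

For unit cliques with lists of permitted labels, Mirzakhani and Vondrák (2015) give the factor $k-1$ and prove it optimal under the Unique Games Conjecture. A proof of that conjecture has been announced (OpenAI, 2026), so a constant bound for all AHNs should not be expected. Their gap instance has size exponential in $k$, so its gap is only logarithmic in $N$. Chekuri and Ene report a gap linear in the number of base variables for a case of hypergraph labelling. Our $N$ also counts the cliques, and we know of no earlier gap for the $P^n$ model that is polynomial in this quantity.

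### 4.1 INFERENCE WITH PAIRWISE CONSISTENCY

Our construction uses a dense graph whose edges split into large induced matchings. A matching is *induced* if no other edge joins two of its endpoints. The following is a bipartite form of the construction of Alon et al. (2012, section 2.2).

**Lemma 1.** *Let $\Sigma=\{1,\dots,13\}^d$ and $K=|\Sigma|$. There is a bipartite graph with both sides $\Sigma$, regular of degree $(1-\rho)K$ with $\rho\le2^{-d/5}$, whose edges are partitioned into induced matchings of a common size $a\ge2^{0.188d}$.*

**Proof** Join $\omega$ to $b$ if they agree in fewer than $d/4$ coordinates. If $Y$ is the number of agreements of a random pair, then
$$\rho=\Pr[Y\ge d/4]\le 4^{-d/4}\,\mathbb E\,4^Y=\big(16/(13\sqrt2)\big)^d\le2^{-d/5}.$$

By the Gilbert–Varshamov bound there is a binary linear code of length $d$, minimum distance at least $d/4$ and size $a\ge2^{0.188d}$. A codeword $z$ acts on a pair $(\omega,b)$ by exchanging the entries of $\omega$ and $b$ on the support of $z$. This maps edges to edges.

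For $z\ne z'$, the left end of $(\omega,b)^z$ and the right end of $(\omega,b)^{z'}$ agree on the support of $z+z'$, so they are not adjacent. Each orbit of edges is therefore an induced matching of size $a$. □

**Theorem 1.** *There are arbitrarily large connected AHNs, consisting of unary costs and unit cliques on an image with two rows, for which $\mathrm{OPT}\ge N^{1/40}\,\mathrm{LP}_2$ and $\mathrm{OPT}>0$.*

**Proof** Take the graph of Lemma 1 and the labels $\Sigma\cup\{*\}$. For a matching $M$, let $\Sigma_M$ be its set of left ends.

The bottom row has one pixel for each edge, with the edges of each matching placed consecutively. The pixel $(\omega,b)\in M$ is permitted the labels $(\Sigma\setminus\Sigma_M)\cup\{\omega,*\}$. Each pixel of the top row is permitted the labels $\Sigma$. Permitted labels cost 0 and all others cost $\infty$.

There are two kinds of unit clique. The clique $c_M$ consists of the pixels of the matching $M$. For each right vertex $b$, the clique $c_b$ consists of the top row and all pixels $(\omega,b)$. Every clique is connected in the grid, and $N\le4K^2$.

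*Integral cost.* If the top row is not constant, all $K$ cliques $c_b$ pay. Otherwise let $\omega$ be its label. For a neighbour $b$ of $\omega$, let $M$ be the matching containing $(\omega,b)$. If neither $c_b$ nor $c_M$ paid, all of $M$ would take label $\omega$, which its other pixels forbid. Different neighbours $b$ give different matchings. Hence $\mathrm{OPT}\ge(1-\rho)K$.

*Relaxed cost.* Assign the following marginals.

| Variable | Mass $1/K$ on each label of | Mass on $*$ | Mass on $L_F$ |
|---|---|---|---|
| top pixel | $\Sigma$ | 0 | 0 |
| $(\omega,b)\in M$ | $(\Sigma\setminus\Sigma_M)\cup\{\omega\}$ | $(a-1)/K$ | 0 |
| $c_M$ | $\Sigma\setminus\Sigma_M$ | $(a-1)/K$ | $1/K$ |
| $c_b$ | the neighbours of $b$ | 0 | $\rho$ |

On every arc, $P(x_c=l)\le P(x_i=l)$ for all ordinary labels $l$. For the arc from $c_b$ to $(\omega,b)\in M$, this holds because $M$ is induced: the only neighbour of $b$ in $\Sigma_M$ is $\omega$. The two ends of each arc can therefore be coupled so that it is never violated. Give all other pairs their product distributions.

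There are at most $K^2/a$ matchings, so $\mathrm{LP}_2\le K(\rho+1/a)$. For $d\ge5$ the gap is at least $2^{0.188d}/4$. Since $N^{1/40}=O(2^{0.1851d})$, the theorem follows for large $d$. □

Passing messages directly to higher order factors does not help. Drawing $x_c$, and then its children conditionally independently, gives a distribution on each whole clique with the same single-variable marginals and no greater cost.

## 5 ROUNDING WITH TRIPLET CONSISTENCY

Fix an optimal solution of the level 3 relaxation, and put
$$f_v=P(x_v=L_F),\qquad \ell(u,v)=P\big(x_u\notin\{L_F,x_v\}\big).$$
We call $\ell(c,i)$ the *length* of the arc $(c,i)$. Inspecting pairs and triplets gives
$$f_v\le f_u+\ell(u,v),\qquad \ell(u,w)\le\ell(u,v)+\ell(v,w). \tag{2}$$

All costs are non-negative. To prove a bound of $\alpha$, it therefore suffices to draw a labelling in which each unary assignment and each arc violation has probability at most $\alpha$ times its probability under $P$.

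### 5.1 CONSTRUCTION OF THE ROUNDING

Let $\Omega=\mathcal L\times(0,1]$, with the product $|\cdot|$ of counting and Lebesgue measure. The marginal of $v$ is represented by
$$X_v=\{(l,\theta):\theta\le P(x_v=l)\},\qquad |X_v|=1-f_v.$$

Triplets allow us to view each arc from a third variable $r$, the *root*. Let $y_r=x_r$ if $x_r\in\mathcal L$, and let $y_r$ be a fixed ordinary label otherwise. Define inner and outer sets
$$I_v^r=\{(l,\theta):\theta\le P(y_r=l,\ x_v=l)\},$$
$$O_v^r=\{(l,\theta):\theta\le P(y_r=l,\ x_v\in\{l,L_F\})\}.$$

**Lemma 2.** *We have $I_v^r\subseteq X_v\cap O_v^r$, $\;|O_v^r\setminus I_v^r|=f_v$ and $|O_v^v|=1$. For every arc,*
$$|I_c^r\setminus I_i^r|+|O_i^r\setminus O_c^r|\le\ell(c,i). \tag{3}$$

**Proof** The first three claims follow from the definitions. The two terms of (3) are at most $P(x_c=y_r,\ x_i\ne y_r)$ and $P(x_i\in\{y_r,L_F\},\ x_c\notin\{y_r,L_F\})$ respectively. These events are disjoint, and each violates the arc. □

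The next lemma adapts the rounding of Kleinberg and Tardos (2002) to the free label.

**Lemma 3.** *Suppose that some variables are kept, and each kept variable has sets $I_v\subseteq O_v\subseteq\Omega$ with $I_v\subseteq X_v$ and $|O_v|\ge1/2$. There is a random labelling in which all other variables are free and, for kept $v,c,i$ and $l\in\mathcal L$,*
$$\Pr[x_v=l]\le2P(x_v=l),\qquad \Pr[x_v=L_F]\le2|O_v\setminus I_v|,$$
$$\Pr[(c,i)\text{ is violated}]\le2\big(|I_c\setminus I_i|+|O_i\setminus O_c|\big).$$

**Proof** Draw one sequence of independent uniform points of $\Omega$. A kept variable $v$ looks at the first point $(l,\theta)$ in $O_v$. It takes label $l$ if that point lies in $I_v$, and is free otherwise. The point is uniform in $O_v$, which gives the first two bounds.

For the third, consider the first point in $O_c\cup O_i$, and suppose that it lies in neither set difference. It then lies in $O_c$. If it is outside $I_c$, then $c$ is free. If it is in $I_c$, it is also in $I_i$, and both variables take its label. In either case the arc is not violated. □

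The expected number of points needed is $O(k\log N)$.

### 5.2 GENERAL NETWORKS

A single root is useless for variables far from it, since their outer sets are small. We instead let all roots vote, with weights that favour nearby roots, and accept a point if its vote passes a random threshold. The factor $\log\log N$ is gained by drawing the threshold on a logarithmic scale. Fakcharoenphol et al. (2003) obtain a similar saving for 0-extension by drawing a radius in this way.

**Theorem 2.** *For every AHN, a labelling of expected energy at most*
$$\frac{672\ln N}{\ln(8\ln N)}\,\mathrm{LP}_3$$
*can be found in expected polynomial time.*

**Proof** Set $\kappa=8\ln N$, $\Lambda=\frac14\ln\kappa$ and $\beta=\kappa/\Lambda$. The claimed factor is $21\beta$.

*1. The votes.* Define
$$w_r(v)=\frac{e^{\kappa|O_v^r|}}{\sum_s e^{\kappa|O_v^s|}},\qquad w_r^-(v)=\frac{e^{\kappa|I_v^r|}}{\sum_s e^{\kappa|O_v^s|}},\qquad w_r^+(v)=\frac{e^{\kappa|O_v^r|}}{\sum_s e^{\kappa|I_v^s|}},$$
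where the sums run over all variables. By Lemma 2, $w_r^\pm(v)=e^{\pm\kappa f_v}w_r(v)$. On an arc of length $\ell$, (3) gives $|I_i^r|\ge|I_c^r|-\ell$ and $|O_i^r|\le|O_c^r|+\ell$ for every $r$. Hence
$$w_r^-(i)\ge e^{-2\kappa\ell}w_r^-(c),\qquad w_r^+(c)\ge e^{-2\kappa\ell}w_r^+(i). \tag{4}$$
The inner and outer votes are the functions on $\Omega$
$$A_v=\sum_r w_r^-(v)\mathbf 1_{I_v^r},\qquad B_v=\sum_r w_r^+(v)\mathbf 1_{O_v^r}.$$

*2. The algorithm.* Draw $\sigma$ uniformly from $[0,1/\beta]$, and keep $v$ if $f_v\le\sigma$. Independently, draw $\ln\tau$ uniformly from $[\ln\tau_0,\ln\frac12]$, where $\tau_0=\frac12e^{-\Lambda}$. Apply Lemma 3 with
$$I_v=\{A_v\ge\tau\},\qquad O_v=\{B_v\ge\tau\}.$$
Clearly $I_v\subseteq O_v\cap X_v$. Only variables with $f_v\le1/\beta$ can be kept, and steps 3–5 concern only these. They satisfy $e^{\kappa f_v}\le e^\Lambda$ and $f_v\le1/4$.

*3. The outer sets are large.* Put $D_r=1-|O_v^r|$ and $Z=\sum_re^{-\kappa D_r}$. Since $D_v=0$, we have $Z\ge1$. Writing $H(w)$ for the entropy of the distribution $w_r(v)$,
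$$\kappa\sum_rw_r(v)D_r=H(w)-\ln Z\le\ln N.$$
The function $\bar A=\sum_rw_r(v)\mathbf 1_{I_v^r}$ is at most 1 and is supported on $X_v$. As $|X_v|-|I_v^r|=D_r$, we obtain $\int_{X_v}(1-\bar A)\le1/8$. Thus $\bar A\ge1/2$ on all of $X_v$ except a set of measure at most $1/4$. Since $B_v\ge\bar A$, it follows that $|O_v|\ge1-f_v-1/4\ge1/2$.

*4. A threshold estimate.* Suppose that non-negative functions $g,h,\xi$ on $\Omega$ and a number $\eta\ge0$ satisfy
$$h\ge e^{-2\kappa\eta}(g-\xi),\qquad \textstyle\int\xi\le e^\Lambda\eta,\qquad |\{g>\tau_0\}|\le2.$$
We claim that
$$\mathbb E\,|\{g\ge\tau>h\}|\le5\beta\eta. \tag{5}$$

Let $\Phi(z)=\Pr[\tau\le z]$. This function is Lipschitz with constant $2e^\Lambda/\Lambda$. Moreover $\Phi(z)-\Phi(e^{-2\kappa\eta}z)$ is at most $2\kappa\eta/\Lambda$, and is zero for $z\le\tau_0$. Passing from $g$ to $(g-\xi)_+$ and then to $h$ gives
$$\big(\Phi(g)-\Phi(h)\big)_+\le\frac{2e^\Lambda}{\Lambda}\,\xi+\frac{2\kappa\eta}{\Lambda}\,\Delta(g>\tau_0).$$
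The integral of the right side is at most $(2\sqrt\kappa+4\kappa)\eta/\Lambda$. This proves (5), as $\kappa\ge4$.

*5. Three applications.* The last hypothesis of step 4 holds for $A_v$, which is supported on $X_v$. It also holds for $B_v$. Indeed, the integral of $B_v$ outside $X_v$ is at most $e^\Lambda f_v$, so
$$|\{B_v>\tau_0\}|\le1+\frac{e^\Lambda f_v}{\tau_0}\le1+\frac{\ln\kappa}{2\sqrt\kappa}\le2.$$
By Lemma 2 and (4), the other two hypotheses hold in each row below.

| $g$ | $h$ | $\eta$ | $\xi$ |
|---|---|---|---|
| $B_v$ | $A_v$ | $f_v$ | $\sum_rw_r^+(v)\mathbf 1_{O_v^r\setminus I_v^r}$ |
| $A_c$ | $A_i$ | $\ell(c,i)$ | $\sum_rw_r^-(c)\mathbf 1_{I_c^r\setminus I_i^r}$ |
| $B_i$ | $B_c$ | $\ell(c,i)$ | $\sum_rw_r^+(i)\mathbf 1_{O_i^r\setminus O_c^r}$ |

Therefore $\mathbb E|O_v\setminus I_v|\le5\beta f_v$ and $\mathbb E\big(|I_c\setminus I_i|+|O_i\setminus O_c|\big)\le10\beta\,\ell(c,i)$.

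*6. The cost.* A variable is discarded with probability at most $\beta f_v$. By (2), the probability that $c$ is kept while $i$ is discarded is at most $\beta\ell(c,i)$. An arc leaving a discarded variable is never violated. Lemma 3 now gives
$$\Pr[x_v=l]\le2P(x_v=l),\quad \Pr[x_v=L_F]\le11\beta f_v,\quad \Pr[(c,i)\text{ is violated}]\le21\beta\,\ell(c,i).$$
All functions used are step functions with polynomially many steps, so the algorithm runs in expected polynomial time. □

### 5.3 CONNECTED NETWORKS

In a connected network we can split the image into groups that need only one root each. We cut it into distance bands, as in Klein et al. (1993). Two rounds of bands are also used for planar graphs by Fujiwara and Papasoglu (2021), and Davies et al. (2026) give padded decompositions for intersection graphs of connected regions. We need a version that respects directed arcs between segments, and prove it in full.

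**Distances between pixels** On pixels, $\ell(p,q)=P(x_p\ne x_q)$ is a pseudometric. Arcs of infinite weight have length zero, so (2) gives $\ell(v,p)=0$ for $p\in R_v$. For a set $S$ of pixels, define
$$\mathrm{size}(S)=\min_{v\in\mathcal V}\Big(f_v+2\max_{q\in S}\ell(v,q)\Big).$$
Size is monotone under inclusion and is zero on single pixels. The triplet $(v,p,q)$ shows that $\ell(p,q)\le\mathrm{size}(S)$ for $p,q\in S$.

Set $W=1/150$, and call a connected set of size at most $W$ a *piece*. Delete every edge of $G$ whose two ends do not form a piece. All pieces remain connected, and from now on $G$ denotes the remaining graph.

For a connected set $U$ and $p,q\in U$, let $d_U(p,q)$ be the least total size of a sequence of pieces inside $U$, in which the first contains $p$, the last contains $q$, and consecutive pieces intersect. This is a pseudometric with $d_U\ge\ell$, and adjacent pixels of $U$ are within distance $W$. It can be computed in polynomial time, since it suffices to use as pieces the components of sets $\{q\in U:\ell(v,q)\le z\}$.

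**Lemma 4.** *Let $g=d_U(r,\cdot)$ and $s>0$. The set $\{g<s\}$ is connected. From each $p$ with $g(p)\ge s$ there is a walk $Q$ in $\{s\le g\le g(p)\}$ that ends at a neighbour of $\{g<s\}$. For every connected $U'\supseteq Q$, all of $Q$ lies within $d_{U'}$-distance $g(p)-s+W$ of $p$.*

**Proof** For any $p\in U$, take an optimal sequence of pieces $S_1,\dots,S_m$ from $r$ to $p$, and a walk that follows them in order. Let $s_j$ be the total size of the first $j$ pieces. The $j$th part of the walk has $g\le s_j\le g(p)$. This proves that sublevel sets are connected.

If $g(p)\geq s$, let $j$ be the first index with $s_j\ge s$. The $j$th part begins in $\{g<s\}$. Follow the walk backwards from $p$, and stop just before first entering $\{g<s\}$. The resulting walk $Q$ is a sequence of connected subsets of $S_m,\dots,S_j$. These are pieces contained in $Q$, of total size at most $g(p)-s_{j-1}\le g(p)-s+W$. □

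A *band component* of $U$ is a connected component of a set $\{p\in U:s\le d_U(r,p)<s+W\}$, where $r\in U$.

**Lemma 5.** *Let $U_0$ be a component of $G$, let $U_1$ be a band component of $U_0$, and let $C$ be a band component of $U_1$. Then $C$ has $\ell$-diameter at most $73W<1/2$.*

**Proof** Let $g_1,s_1$ and $g_2,s_2$ define the two bands. If $s_1\le0$ or $s_2\le5W$, the diameter is at most $12W$. Otherwise the sets
$$Y_1=\{p\in U_0:g_1(p)<s_1\},\qquad Y_2=\{p\in U_1:g_2(p)<s_2-5W\}$$
are non-empty and connected by Lemma 4. The sets $Y_1,Y_2,C$ are disjoint. All distances below are measured in $d_{U_1}$.

Fix $p\in C$. Lemma 4 gives a walk in $U_1\setminus Y_2$ from $p$ to a neighbour of $Y_2$, staying within $7W$ of $p$. It ends with $g_2<s_2-4W$. Let $Q$ be its part after its last visit to $C$. As $g_2$ changes by at most $W$ along an edge, $Q$ contains a pixel $p'$ with
$$s_2-3W\le g_2(p')<s_2-2W.$$

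Apply Lemma 4 to $g_1$ to obtain a walk $Q'$ from $p'$ to a neighbour of $Y_1$. This walk stays in the first band, hence in $U_1$, and it stays within $2W$ of $p'$. So $s_2-5W\le g_2<s_2$ along $Q'$, which therefore avoids both $Y_2$ and $C$.

The set $Q\cup Q'$ is connected and lies within $9W$ of $p$. It is disjoint from $Y_1$, $Y_2$ and $C$, and adjacent to all three. Three pixels of $C$ at mutual distances greater than $18W$ would give three disjoint sets of this kind, and thus a $K_{3,3}$ minor in $G$. This is impossible, so two balls of radius $18W$ cover $C$. Since $C$ is connected, its diameter is at most $36W+W+36W$. □

**Theorem 3.** *For every connected AHN, a labelling of expected energy at most $2552\,\mathrm{LP}_3$ can be found in expected polynomial time.*

**Proof** Put $\varepsilon=W/5$, and call an arc *short* if its length is at most $\varepsilon$. Draw $\sigma$ uniformly from $[0,\varepsilon]$, and discard the variables with $f_v>\sigma$.

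We maintain a partition of the pixels into connected *groups*, such that the segment of each kept variable lies in one group. The variable is said to belong to that group. Initially the groups are the components of $G$. This is valid because the segment of a kept variable is a piece. For a short arc between kept variables, $R_c\cup R_i$ is also a piece, so its two ends start in the same group.

*1. An interval for each variable.* In a group $U$, choose a pixel $r$ and let $g=d_U(r,\cdot)$. Let $D(v,u)$ be the length of a shortest directed path from $v$ to $u$ that uses only short arcs between variables of this group. We claim that
$$|g(p)-g(q)|\le f_v+3D(v,u)\qquad(p\in R_v,\ q\in R_u). \tag{6}$$

Consider first such a path of length $z\le2\varepsilon$ starting at a variable $v'$. The union of its segments is connected, and by (2) has size at most $f_{v'}+2z\le W$. It is therefore a piece. Now cut a shortest path from $v$ to $u$ into subpaths of length at most $2\varepsilon$, all but the last of length at least $\varepsilon$. There are at most $D(v,u)/\varepsilon$ subpaths after the first, and each starts at a variable with $f\le\varepsilon$. Summing the sizes of the pieces proves (6).

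Define
$$J_v=\Big[\min_{u,\;q\in R_u}\big(g(q)+3D(v,u)\big),\ \max_{u,\;q\in R_u}\big(g(q)-3D(v,u)\big)\Big].$$
This interval contains $g(R_v)$, and has length at most $2f_v$ by (6). For a short arc $(c,i)$ of length $\ell$ within the group, we have $D(c,u)\le\ell+D(i,u)$. Hence $J_i$ extends beyond $J_c$ by at most $3\ell$ at either end.

*2. Splitting a group.* Divide the real line into half-open bands of width $W$, with a uniformly random offset. Replace $U$ by the resulting band components, and discard $v$ unless $J_v$ lies in a single band. Each kept segment then lies in one new group, and pixels are never discarded.

A variable is discarded with probability at most $2f_v/W$. Consider a short arc within $U$. If $J_c$ and $J_i$ lie in the same band, then $c$ and $i$ enter the same new group, because $R_c\cup R_i$ is connected. So the probability that $c$ is kept, while $i$ does not enter its group, is at most $6\ell(c,i)/W$.

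*3. Rounding.* Apply steps 1 and 2 to every group, and then once more to every new group. In total, $v$ is discarded with probability at most
$$(1/\varepsilon+4/W)f_v=1350f_v.$$
The probability that $c$ is kept, while $i$ does not belong to its final group, is at most
$$(1/\varepsilon+12/W)\,\ell(c,i)=2550\,\ell(c,i).$$
For arcs that are not short this holds trivially, since the bound exceeds 1.

Choose a root pixel $r$ in each final group, and give its variables the sets $I_v=I_v^r$ and $O_v=O_v^r$. For $p\in R_v$, Lemma 5 gives
$$|O_v^r|=1-\ell(v,r)\ge1-\ell(v,p)-\ell(p,r)\ge1/2.$$
Apply Lemma 3. By Lemma 2, this adds at most $2f_v$ to the probability that $v$ is free, and at most $2\ell(c,i)$ to the probability that an arc within a group is violated. Ordinary labels have at most twice their relaxed probability. □

## 6 OPTIMALITY

We now show that Theorem 2 is tight, even when larger sets of variables are made consistent. We start from the simplex instance analysed by Mirzakhani and Vondrák, and take a random version of it with no short cycles. This follows the approach of Charikar et al. (2009) and Ghosh and Tulsiani (2016). To reach the exact order, we use local distributions whose correlations vanish beyond a fixed distance.

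**Theorem 4.** *For every $t\ge3$ there are arbitrarily large AHNs, consisting of unary costs and unit cliques, with*
$$\frac{\mathrm{OPT}}{\mathrm{LP}_t}=\Omega\!\left(\frac{\log N}{t^2\log\log N}\right).$$

**Proof** Take $k\ge32$ labels, and put $s=4t$, $T=sk$ and $h=t(2T+1)$.

*1. The template.* Let $V_0$ and $E_0$ be the sets of vectors in $\mathbb Z_{\ge0}^k$ with coordinate sums $k$ and $k-1$ respectively. The point $a\in V_0$ is permitted the labels $l$ with $a_l>0$. Each $b\in E_0$ defines the cell $\{b+e_1,\dots,b+e_k\}$. We have $|V_0|\le4^k$ and $|E_0|=\binom{2k-2}{k-1}\ge|V_0|/2$.

Mirzakhani and Vondrák (2015; Proposition 1 of arXiv:1611.08339, with $q=k$) prove that every permitted labelling leaves at least $\binom{2k-3}{k-2}$ cells non-constant. This is half of all cells.

*2. The network.* Take $M=(2k^3)^h$ copies of each point, with the same permitted labels. These are the $n=M|V_0|$ base variables. Draw $m=kn$ unit cliques independently, each by choosing a uniform cell and a uniform copy of each of its points.

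Fix a permitted labelling. Choosing one random copy of every point gives a permitted labelling of the template, so a random clique is non-constant with probability at least $1/2$. By Hoeffding's inequality, the probability that some permitted labelling costs less than $m/4$ is at most $k^ne^{-m/8}<1/2$.

Consider the bipartite graph of clique variables and base variables. Two distinct points lie in at most one cell, and each point shares a cell with at most $k^2$ others. The expected number of cycles through exactly $j$ clique variables is therefore at most
$$n\,(k^2M)^{j-1}\Big(\frac{m}{|E_0|M^2}\Big)^j\le\frac nM(2k^3)^j.$$
The sum over $2\le j\le h$ is at most $2n$. With probability at least $1/2$, there are at most $4n\le m/8$ such cycles.

Fix an outcome with both properties, and delete one clique from each of these cycles. The resulting network has $\mathrm{OPT}\ge m/8$ and no cycle of length at most $2h$.

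*3. Distributions on trees.* Give a copy of $a$ the marginal $a/k$. Give a clique variable over $b$ mass $b_l/k$ on each label $l$, and mass $1/k$ on $L_F$. On its arc to a copy $i$ of $b+e_j$, let $x_i=x_c$ if $c$ is not free, and $x_i=j$ otherwise. These pair distributions have the stated marginals and violate no arc.

On any subtree of the network they define a Markov distribution, which we call its *tree law*. The tree law of a tree restricts to the tree law of each subtree.

*4. Cutting off long correlations.* Let $\varphi(z)=(1-z/T)_+^s$. By Möbius inversion there are real weights $\nu(Z)$, indexed by sets $Z$ of clique variables, such that
$$\sum_{Z:\,Z\cap A=\emptyset}\nu(Z)=\varphi(|A|)\qquad\text{for every set }A\text{ of clique variables}. \tag{7}$$
They sum to 1, but may be negative.

Take at most $s$ disjoint sets of clique variables, called *blocks*. The *pattern* of $Z$ records which blocks it meets. Suppose that a pattern meets blocks $A_1,\dots,A_j$, and that the other blocks contain $z$ variables in total. By inclusion–exclusion, its total weight is
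$$\int_0^{|A_1|}\!\!\cdots\int_0^{|A_j|}(-1)^j\varphi^{(j)}(z+u_1+\dots+u_j)\,du_j\cdots du_1\ \ge\ 0,$$
since $j\le s$. Thus $\nu$ induces a true probability distribution on patterns.

*5. The local distributions.* For a set $S$ of at most $t$ variables, let $F_S$ be the union of $S$ and all paths of length at most $2T$ between its members.

This graph is a forest. Breadth-first search from $S$ partitions it into at most $t$ trees of depth at most $T$. If it had a cycle, contracting these trees would leave a cycle of at most $t$ edges, possibly a loop. That would give a cycle of length at most $t(2T+1)=h$ in the network.

All leaves of $F_S$ lie in $S$. Hence at most $2t$ of its vertices lie in $S$ or have degree at least 3, and these vertices divide it into at most $2t$ paths. Take as blocks each such vertex that is a clique variable, and the set of clique variables interior to each such path. There are at most $s$ blocks.

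Given $Z$, make its variables free and use independent tree laws on the components of $F_S-Z$. Let $\mu_{S,Z}$ be the resulting law on $S$. It is determined by $Z\cap S$ and by which pairs of $S$ remain joined, so it depends only on the pattern of $Z$. By step 4,
$$\mu_S=\sum_Z\nu(Z)\,\mu_{S,Z}$$
is a probability distribution.

*6. Consistency.* Let $S'\subseteq S$, so that $F_{S'}\subseteq F_S$. Both $\mu_{S',Z}$ and the restriction of $\mu_{S,Z}$ to $S'$ depend only on the pattern of $Z$ on the blocks of $F_S$. They can differ only if two members of $S'$ are joined in $F_S-Z$ by a path longer than $2T$.

Such a path contains at least $T$ clique variables. By (7), the patterns that miss it have total weight 0. All pattern weights are non-negative, so each of these patterns has weight 0. Hence $\mu_S$ restricts to $\mu_{S'}$.

*7. The gap.* These distributions use only permitted labels and violate no arc. A clique variable is free with probability at most
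$$1-\varphi(1)+1/k\le s/T+1/k=2/k.$$
Thus $\mathrm{LP}_t\le2m/k$, and the gap is at least $k/16$. Finally, $2^k\le N\le(k+1)4^k(2k^3)^h$. So $\log N=O(t^2k\log k)$ and $\log k=O(\log\log N)$, which gives the theorem. □

## 7 CONCLUSION

The frustrated cycles of an AHN can make the TRW-S lower bound wrong by a polynomial factor, however long the algorithm runs. Triplet consistency lowers the worst-case factor to $\Theta(\log N/\log\log N)$, which is also the order for every higher fixed level. For strict potentials over connected image segments, it lowers the factor from polynomial to constant.

These are worst-case results. We have not optimised the constants or the exponent $1/40$, and the full triplet relaxation is too large for present vision problems. Theorem 4 concerns the Sherali–Adams hierarchy and is not a hardness result for all algorithms. It remains open whether graph cuts alone can attain the bounds of Theorems 2 and 3.
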